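\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\spr}{sp}
\begin{document}
\title{Rank reversal under perfectly consistent judgments in the $\alpha$-cut intervals based fuzzy best-worst method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Best-Worst Method (BWM), consistent judgments determine the weights, so consistently adding a criterion cannot reorder the old ones. Ratandhara and Kumar extended BWM to fuzzy numbers of arbitrary shape by exact division of $\alpha$-cut intervals. We ask whether their model keeps this property, and show that it does not. For a suitable consistent system, each of the $(n-2)!$ rankings of the middle criteria is forced by adding one criterion. For $n\geq4$, we find the exact largest factor by which a ratio of defuzzified weights can change, in terms of the spread $\rho$ of the judgments. It is the same for all additive defuzzifications that weight the levels continuously, and it grows like $\frac49(\rho/4)^{1/3}$. We then classify the monotone homogeneous defuzzifications that avoid reversal. An additive one does so if and only if it reads a single cut. Finally, we prove that a monotone weighting rule is unaffected by added criteria on consistent data if and only if it applies crisp BWM to geometric means of the judgments. As an application, we compute exact interval-weights for four groups of supply chain risks.
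\end{abstract}

\textbf{\textit{Keywords: }}Fuzzy best-worst method, $\alpha$-cut intervals, Rank reversal, Defuzzification, Interval-weights

\section{Introduction}
Many methods of multi-criteria decision-making derive the weights of criteria from pairwise comparisons. The Best-Worst Method (BWM) of Rezaei \cite{rezaei} compares each criterion with the best and the worst one. When the judgments are consistent, they fix every ratio of weights. A new criterion, judged consistently, therefore leaves the old ratios unchanged.

Guo and Zhao \cite{guo} introduced the Fuzzy BWM (FBWM), which uses three values of each fuzzy judgment. To make use of the whole shape, Ratandhara and Kumar \cite{rk} proposed $\alpha$-FBWM, in which fuzzy weights are divided exactly on every $\alpha$-cut. They call the judgments consistent if some fuzzy weights, of any shape, reproduce them, and they call such weights accurate. For computation they use triangular weights and defuzzify them by the Graded Mean Integration Representation (GMIR). Sharma and Kumar \cite{sk} recently gave a linear version of this computation. In this paper we ask whether, in $\alpha$-FBWM, adding a criterion can reverse the ranking of two others when all judgments are perfectly consistent. If it can, how large is the effect, and what would prevent it?

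It is known that quotients need not determine fuzzy weights. The triangular solutions of van Laarhoven and Pedrycz \cite{lp} contain two free scale parameters, and Inuiguchi \cite{inu} studied the non-uniqueness of interval weights for a consistent interval matrix. The closest work is that of Innan and Inuiguchi \cite{ii}. They extend a solution of fuzzy AHP to a set of normalized weight vectors with the same deviations and carry out decision analysis with this set. So neither non-uniqueness nor its possible effect on a ranking is new. To our knowledge, the size of the effect and the methods that avoid it have not been determined.

We first show that two accurate weight sets for $n\geq3$ criteria differ by replacing a common fuzzy factor with its reciprocal (Theorem \ref{structure}). Moreover, each accurate weight set becomes the only one, up to scale, when a suitable criterion is added. Hence no choice among accurate weight sets removes the ambiguity. Suppose that the endpoints of the support of each judgment have ratio at most $\rho$. We prove that a ratio of GMIR weights changes by a factor of at most
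\begin{equation}\label{kappa}
\kappa(\rho)=\max_{1\leq z\leq\rho^{1/4}}\left(\frac{z(z+\sqrt\rho)}{z^3+\sqrt\rho}\right)^2,
\end{equation}
and that this factor is attained for every $n\geq4$ (Theorem \ref{sharp}). However close $\rho>1$ is to $1$, one system can admit all rankings of its middle criteria (Theorem \ref{all}).

We then determine the possible remedies. Theorem \ref{class} describes all defuzzifications that avoid reversal, and Theorem \ref{single} shows that the additive ones read only one cut. Thus additivity, use of the whole shape and freedom from reversal are incompatible. Theorem \ref{rules} treats weighting rules that need not use fuzzy weights at all, and shows that only geometric means keep the ratios unchanged.

Some of the ideas have precedents outside fuzzy sets. Theorem \ref{structure} resembles the factorization of homometric sets by Rosenblatt and Seymour \cite{rs}. Additive aggregation of separately scaled ratios causes rank reversal in AHP \cite{bg}, and geometric means are the known remedy there \cite{barzilai} and in social choice \cite{tw}. In our setting the separate scales are the $\alpha$-levels of a single weight set. Since cuts are nested, these scales cannot be changed independently, and this is why $\kappa(\rho)$ is finite. The proof of Theorem \ref{sharp} also uses an inequality of Karamata \cite{karamata}.

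Section 2 collects definitions and two lemmas. Section 3 gives a first example. The main results are proved in Section 4 and applied in Section 5. Section 6 concludes.

\section{Preliminaries}
Let $\mathcal B$ be the algebra of left-continuous real functions of bounded variation on $(0,1]$, and let $\mathcal S$ be the set of its non-negative non-increasing members. A value at $0$ means the limit from the right. For $\gamma\in\mathcal B$, let $V_\gamma(\alpha)$ be the variation of $\gamma$ on $[\alpha,1]$. Then $V_\gamma\in\mathcal S$.

\begin{definition*}\cite{gv}
A positive fuzzy number $\tilde A$ is given by its $\alpha$-cuts $[A^l(\alpha),A^u(\alpha)]$, where $A^l,A^u\in\mathcal B$, $A^l$ is non-decreasing, $A^u$ is non-increasing, $A^l\leq A^u$ and $A^l(0)>0$. The set of these numbers is denoted by $\mathcal F$. The operations are
\[
\tilde A+\tilde B=[A^l+B^l,A^u+B^u],\quad \tilde A\tilde B=[A^lB^l,A^uB^u],\quad \tilde A/\tilde B=[A^l/B^u,A^u/B^l].
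\]
\end{definition*}

Positive reals are regarded as crisp members of $\mathcal F$. We write $\tilde A\leq\tilde B$ if $A^l\leq B^l$ and $A^u\leq B^u$. The \emph{spread} of $\tilde A$ is $\spr(\tilde A)=A^u(0)/A^l(0)$. Both $\tilde A\tilde B$ and $\tilde A/\tilde B$ have spread $\spr(\tilde A)\spr(\tilde B)$. A triangular number is written $(l,m,u)$. The number with cut $[l,u]$ for $\alpha\leq\tau$ and cut $\{m\}$ for $\alpha>\tau$ is written $\langle l,m,u\rangle_\tau$.

The logarithmic \emph{centre} and \emph{radius} of $\tilde A$ are $\xi_A=\frac12\ln(A^uA^l)$ and $s_A=\frac12\ln(A^u/A^l)$, and we write $\tilde A=(\xi_A;s_A)$. A pair $(\xi;s)\in\mathcal B\times\mathcal S$ is a fuzzy number if and only if
\begin{equation}\label{nested}
|\xi(\alpha)-\xi(\beta)|\leq s(\alpha)-s(\beta)\quad\text{for all }\alpha<\beta.
\end{equation}
In these coordinates,
\begin{equation}\label{logs}
\tilde A\tilde B=(\xi_A+\xi_B;\,s_A+s_B),\qquad \tilde A/\tilde B=(\xi_A-\xi_B;\,s_A+s_B).
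\end{equation}
For $\lambda=e^\gamma$ with $\gamma\in\mathcal B$, we put $\lambda\tilde A=[\lambda A^l,\lambda A^u]=(\xi_A+\gamma;s_A)$. These intervals need not be nested.

\begin{definition*}\cite{rk}
Let $c_1,\dots,c_n$ be criteria with best criterion $c_b$ and worst criterion $c_w$. We call the others middle criteria. A Fuzzy Pairwise Comparison System (FPCS) consists of a judgment $\tilde a_{bw}$ and judgments $\tilde a_{bi},\tilde a_{iw}$ for every middle criterion $c_i$. A weight set $\tilde W=(\tilde w_1,\dots,\tilde w_n)\in\mathcal F^n$ is \emph{accurate} if
\begin{equation}\label{accurate}
\tilde w_b/\tilde w_i=\tilde a_{bi},\qquad \tilde w_i/\tilde w_w=\tilde a_{iw},\qquad \tilde w_b/\tilde w_w=\tilde a_{bw}.
\end{equation}
The FPCS is \emph{consistent} if it has an accurate weight set.
\end{definition*}

We allow as a judgment any $\tilde a\in\mathcal F$ with $\tilde a\geq1$. Triangular judgments are discussed in Subsection 4.5. The spread of a FPCS is the largest spread of its judgments. A weight set for which all quotients in (\ref{accurate}) are at least $1$ \emph{generates} a consistent FPCS.

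The exact problem of $\alpha$-FBWM minimizes the largest endpoint error in (\ref{accurate}). For a consistent FPCS, its optimal weight sets are therefore the accurate ones. We omit normalization, since a common constant factor affects no ratio.

\begin{definition*}
A \emph{defuzzification} is a map $D:\mathcal F\to(0,\infty)$ such that $D(1)=1$, $D(t\tilde A)=tD(\tilde A)$ for $t>0$, and $D(\tilde A)\leq D(\tilde B)$ whenever $\tilde A\leq\tilde B$. It is \emph{additive} if $D(\tilde A+\tilde B)=D(\tilde A)+D(\tilde B)$.
\end{definition*}

The GMIR \cite{ch} is the additive defuzzification $R(\tilde A)=\int_0^1\alpha\,(A^l(\alpha)+A^u(\alpha))\,d\alpha$. Its value at $(l,m,u)$ is $(l+4m+u)/6$.

\begin{lemma}\label{linear}
If $D$ is additive, then $D(\tilde A)=L(A^l,A^u)$ for a linear functional $L$ on $\mathcal B\times\mathcal B$ such that $L(f,g)\geq0$ whenever $f,g\geq0$.
\end{lemma}
\begin{proof}
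Regard $\mathcal F$ as a convex cone of pairs $(A^l,A^u)$. Given $f,g\in\mathcal B$, both $\tilde B=(M-V_f,\,2M+V_g)$ and $\tilde A=\tilde B+(f,g)$ lie in $\mathcal F$ for large $M$. So the cone spans $\mathcal B\times\mathcal B$, and the additive, positively homogeneous map $D$ has a unique linear extension $L$. If $f,g\geq0$, then $\tilde A\geq\tilde B$, and so $L(f,g)=D(\tilde A)-D(\tilde B)\geq0$.
\end{proof}

Let $\chi_\tau$ be the indicator function of $(0,\tau]$ and put $p(\tau)=L(\chi_\tau,\chi_\tau)$. This is the mass that $D$ gives to the levels up to $\tau$. It is non-decreasing, with $p(0)=0$ and $p(1)=1$. We call an additive $D$ \emph{diffuse} if $p$ is continuous on $[0,1]$. The GMIR is diffuse, with $p(\tau)=\tau^2$. So is Yager's index $\frac12\int_0^1(A^l+A^u)\,d\alpha$ \cite{yager}.

\begin{lemma}[Karamata \cite{karamata}]\label{kar}
Let $X,Y$ be positive random variables with finitely many values such that $\max X\leq x\min X$ and $\max Y\leq y\min Y$. Then
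\[
\frac{E[XY]}{E[X]E[Y]}\leq K(x,y):=\left(\frac{1+\sqrt{xy}}{\sqrt x+\sqrt y}\right)^2 .
\]
\end{lemma}
\begin{proof}
We include the short argument. After scaling, $X=1+(x-1)U$ and $Y=1+(y-1)U'$ with $U,U'\in[0,1]$. By symmetry, assume that $q=E[U]\leq q'=E[U']$. The covariance of $U$ and $U'$ is at most $q(1-q')$. Since $(1-q')/(1+(y-1)q')$ decreases in $q'$,
\[
\frac{E[XY]}{E[X]E[Y]}-1\leq\frac{(x-1)(y-1)\,q(1-q)}{(1-q+xq)(1-q+yq)}\leq\frac{(x-1)(y-1)}{(\sqrt x+\sqrt y)^2}=K(x,y)-1 .
\]
The second inequality follows from $(1-q)^2+xyq^2\geq2\sqrt{xy}\,q(1-q)$.
\end{proof}

\section{A limitation of $\alpha$-FBWM}
In this section $\tau=1/\sqrt3$, and we omit the subscript. Then $R\langle l,m,u\rangle=(l+4m+u)/6$. Take four criteria, with $c_1$ best and $c_4$ worst, and the judgments
\begin{gather*}
\tilde a_{12}=\langle1,3,\tfrac92\rangle,\qquad \tilde a_{13}=\langle\tfrac32,\tfrac{12}5,6\rangle,\qquad \tilde a_{14}=\langle4,6,9\rangle,\\
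\tilde a_{24}=\langle\tfrac43,2,6\rangle,\qquad \tilde a_{34}=\langle1,\tfrac52,4\rangle .
\end{gather*}
All of them lie in the usual range $[1,9]$. The first four rows of Table \ref{first} give two accurate weight sets. One ranks $c_3$ above $c_2$ and the other ranks $c_2$ above $c_3$.

\begin{table}[ht]
\centering
\caption{Two accurate weight sets with opposite rankings\label{first}}
\begin{tabular}{|c||c|c||c|c|}
\hline
Criterion&$\tilde w_i$&$6R(\tilde w_i)$&$\tilde w_i'$&$6R(\tilde w_i')$\\\hline
$c_1$&$\langle24,36,36\rangle$&$204$&$\langle36,36,54\rangle$&$234$\\
$c_2$&$\langle8,12,24\rangle$&$80$&$\langle12,12,36\rangle$&$96$\\
$c_3$&$\langle6,15,16\rangle$&$82$&$\langle9,15,24\rangle$&$93$\\
$c_4$&$\langle4,6,6\rangle$&$34$&$\langle6,6,9\rangle$&$39$\\\hline
$c_5$ (added)&$12$&$72$&$12$&$72$\\\hline
\end{tabular}
\end{table}

Now keep these judgments and add a criterion $c_5$ in one of two ways:
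\begin{enumerate}
\item[(i)] $\tilde a_{15}=\langle2,3,3\rangle$ and $\tilde a_{54}=\langle2,2,3\rangle$;
\item[(ii)] $\tilde a_{15}=\langle3,3,\frac92\rangle$ and $\tilde a_{54}=\langle\frac43,2,2\rangle$.
\end{enumerate}
By Proposition \ref{force} below, the only accurate weight set, up to scale, is $\tilde W$ in case (i) and $\tilde W'$ in case (ii). Whichever order of $c_2$ and $c_3$ was chosen for four criteria, one of these consistent additions overturns it.

The exact quotient $\langle l/u',m/m',u/l'\rangle$ of two such numbers has the same form as the approximate quotient of triangular numbers in \cite{guo}. So the same triples, read as triangular judgments, give a reversal with zero error in FBWM.

\section{Rank reversal in $\alpha$-FBWM}
In this section we describe the accurate weight sets, measure how much they can disagree, and find the methods for which the disagreement is harmless.

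\subsection{Accurate weight sets}
It is stressed in \cite{rk} that $\tilde C/\tilde C$ need not be $1$. The next theorem shows that all non-uniqueness comes from the fact that $\tilde C$ and $1/\tilde C$ give the same value of this quotient.

\begin{theorem}\label{structure}
Let $n\geq3$, let $\tilde W$ be accurate for a FPCS, and let $\tilde W'\in\mathcal F^n$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\tilde W'$ is accurate.
\item[(b)] There is $\gamma\in\mathcal B$ such that $\tilde w_i'=e^\gamma\tilde w_i$ for all $i$.
\item[(c)] There are $\tilde v_1,\dots,\tilde v_n,\tilde C\in\mathcal F$ such that $\tilde w_i=\tilde v_i/\tilde C$ and $\tilde w_i'=\tilde v_i\tilde C$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\tilde w_i=(\xi_i;s_i)$ and $\tilde w_i'=(\xi_i+\gamma_i;s_i+\delta_i)$.

Assume (a). By (\ref{logs}), we have $\gamma_i=\gamma_j$ and $\delta_i+\delta_j=0$ whenever $c_i$ and $c_j$ are compared. So all $\gamma_i$ are equal. Every criterion lies in a triangle $c_b,c_i,c_w$ of comparisons, so all $\delta_i$ vanish. This gives (b).

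Assume (b). For $\alpha<\beta$, write $\Delta f=f(\alpha)-f(\beta)$. Condition (\ref{nested}) for $\tilde w_i$ and $\tilde w_i'$ gives
\[
\Delta s_i\geq\max\{|\Delta\xi_i|,|\Delta\xi_i+\Delta\gamma|\}=|\Delta(\xi_i+\gamma/2)|+|\Delta\gamma|/2 .
\]
Sum this inequality over a partition of $[\alpha,\beta]$ and take the supremum over partitions. We get $\Delta(s_i-V_\gamma/2)\geq|\Delta(\xi_i+\gamma/2)|$. In particular $s_i-V_\gamma/2$ is non-increasing, and it is non-negative because $V_\gamma(1)=0$. Hence
\[
\tilde v_i=(\xi_i+\gamma/2;\ s_i-V_\gamma/2)\quad\text{and}\quad\tilde C=(\gamma/2;\ V_\gamma/2)
\]
are fuzzy numbers. They satisfy (c) by (\ref{logs}).

Assume (c). Then $\tilde w_i/\tilde w_j$ and $\tilde w_i'/\tilde w_j'$ both equal $(\tilde v_i/\tilde v_j)(\tilde C/\tilde C)$. This gives (a).
\end{proof}

\begin{proposition}\label{force}
Let $\tilde W$ be accurate for a FPCS with $n\geq2$, and let $t\in[w_w^u(0),w_b^l(0)]$. Add a criterion $c_{n+1}$ with $\tilde a_{b,n+1}=\tilde w_b/t$ and $\tilde a_{n+1,w}=t/\tilde w_w$. The enlarged FPCS has the same spread, and its accurate weight sets are exactly the positive constant multiples of $(\tilde W,t)$.
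\end{proposition}
\begin{proof}
Such a $t$ exists because $\tilde a_{bw}\geq1$. The new judgments are at least $1$ and have spread at most $\spr(\tilde a_{bw})$. The weight set $(\tilde W,t)$ is accurate, and by Theorem \ref{structure} any other is $e^\gamma(\tilde W,t)$. The weight $e^\gamma t$ has radius $0$, so $\gamma$ is constant by (\ref{nested}).
\end{proof}

\begin{remark}
The conclusion is stable. Let the quotients of a weight set $\tilde W'$ differ from the enlarged judgments by at most $\eta\leq\frac12$ at every endpoint. In the notation of the proof of Theorem \ref{structure}, $|\gamma_i-\gamma_j|\leq2\eta$ and $|\delta_i+\delta_j|\leq2\eta$ for compared pairs, so $|\delta_i|\leq3\eta$. By (\ref{nested}), $\gamma_{n+1}$ varies by at most $3\eta$. Hence $\tilde W'$ is within a factor $e^{10\eta}$ of a constant multiple of $(\tilde W,t)$. This applies to every optimal weight set of a FPCS within $\eta/2$ of the enlarged one. So the reversal in Section 3 survives small inconsistencies.
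\end{remark}

\subsection{Extent of rank reversal}

\begin{theorem}\label{sharp}
Let $D$ be an additive defuzzification, and let $\tilde W,\tilde W'$ be accurate for a FPCS with $n\geq3$ criteria and spread at most $\rho$. Then for all $i,j$,
\begin{equation}\label{bound}
\frac{D(\tilde w_i')}{D(\tilde w_j')}\leq\kappa(\rho)\,\frac{D(\tilde w_i)}{D(\tilde w_j)},
\end{equation}
where $\kappa$ is given by (\ref{kappa}). If $D$ is diffuse, then equality is attained for every $n\geq4$ and every $\rho\geq1$.
\end{theorem}
\begin{proof}
The substitution $x=z^2$ in (\ref{kappa}) gives
\begin{equation}\label{maxK}
\kappa(\rho)=\max\{K(x,y):x,y\geq1,\ x^2y=\rho\}.
\end{equation}

\textbf{Step 1: the spread is shared.} Take $\tilde v_k$ and $\tilde C$ from Theorem \ref{structure}, and put $x=\spr(\tilde C)$ and $y=\rho/x^2$. Each $c_k$ is compared with some $c_{k'}$, and that judgment has spread $\spr(\tilde v_k)\spr(\tilde v_{k'})x^2$. Hence $1\leq\spr(\tilde v_k)\leq y$ for all $k$. Also $\tilde w_k'=\lambda\tilde w_k$ with $\lambda=C^lC^u$, and for $\alpha<\beta$,
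\[
\frac1x\leq\frac{C^l(\alpha)}{C^l(\beta)}\leq\frac{\lambda(\alpha)}{\lambda(\beta)}\leq\frac{C^u(\alpha)}{C^u(\beta)}\leq x .
\]

\textbf{Step 2: reduction to step functions.} For a partition $0=\tau_0<\dots<\tau_N=1$, replace every cut at a level in $(\tau_{r-1},\tau_r]$ by the cut at $\tau_r$. This keeps cuts nested, commutes with products and quotients, and does not increase spreads. The finitely many endpoint functions involved are bounded, monotone and left-continuous, so suitable partitions approximate them uniformly. Since $D$ is monotone and homogeneous, it is continuous under such approximation. We may therefore assume that all cuts are constant on each $(\tau_{r-1},\tau_r]$.

\textbf{Step 3: the upper bound.} By Lemma \ref{linear}, there are $\nu_r,\nu_r'\geq0$, independent of $k$, such that
\[
D(\tilde w_k)=\sum_r\left(\nu_r\frac{v_k^l(\tau_r)}{C^u(\tau_r)}+\nu_r'\frac{v_k^u(\tau_r)}{C^l(\tau_r)}\right).
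\]
Omit the terms with $\nu_r=\nu_r'=0$. We can then write
\[
D(\tilde w_k)=\sum_re_rm_k(r),\qquad D(\tilde w_k')=\sum_r\lambda(\tau_r)e_rm_k(r),
\]
where $m_k(r)=(1-\theta_r)v_k^l(\tau_r)+\theta_rv_k^u(\tau_r)$, and where $e_r>0$ and $\theta_r\in[0,1]$ do not depend on $k$.

Let $r<r'$. Since cuts are nested, $m_k(r')\in[v_k^l(\tau_r),v_k^u(\tau_r)]$. Together with $\spr(\tilde v_k)\leq y$, this gives
\[
\frac{1-\theta_r}{y}+\theta_r\leq\frac{m_k(r)}{m_k(r')}\leq1-\theta_r+\theta_ry .
\]
The two bounds do not depend on $k$, and their ratio is $y$. So $h=m_i/m_j$ satisfies $\max h\leq y\min h$. Give the index $r$ a probability proportional to $e_rm_j(r)$. By Step 1, Lemma \ref{kar} and (\ref{maxK}),
\begin{equation}\label{cross}
\frac{D(\tilde w_i')D(\tilde w_j)}{D(\tilde w_j')D(\tilde w_i)}=\frac{E[\lambda h]}{E[\lambda]E[h]}\leq K(x,y)\leq\kappa(\rho).
\end{equation}

\textbf{Step 4: sharpness.} Let $c_i,c_j$ be two middle criteria, let $x,y\geq1$ and let $0<\tau<1$. Put
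\[
\tilde C=\langle1,1,x\rangle_\tau,\qquad\tilde v_i=\langle1,1,y\rangle_\tau,\qquad\tilde v_j=\langle1/y,1,1\rangle_\tau .
\]
Take $\tilde v_b=M$ and $\tilde v_w=1/M$ with $M\geq xy$, and $\tilde v_k=1$ for the remaining $k$. The weights $\tilde w_k=\tilde v_k/\tilde C$ and $\tilde w_k'=\tilde v_k\tilde C$ generate the same FPCS, whose spread is $x^2y$.

The numbers $\tilde w_j,\tilde w_i,\tilde w_j',\tilde w_i'$ have cut $\{1\}$ above level $\tau$. At the other levels their cuts are $[1/(xy),1]$ multiplied by $1,y,x,xy$, respectively. With $p=p(\tau)$ and $g=g(\tau)=L(\chi_\tau/(xy),\chi_\tau)$, their defuzzified values are
\begin{equation}\label{four}
1-p+g,\qquad1-p+yg,\qquad1-p+xg,\qquad1-p+xyg .
\end{equation}
By positivity of $L$, we have $g\geq p/(xy)$, and every increment of $g$ lies between $0$ and the corresponding increment of $p$.

Now let $D$ be diffuse. Then $g$ is continuous, so by the intermediate value theorem there is $\tau\in(0,1)$ with $1-p=\sqrt{xy}\,g>0$. The four values become $g$ times
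\[
1+\sqrt{xy},\qquad\sqrt y(\sqrt x+\sqrt y),\qquad\sqrt x(\sqrt x+\sqrt y),\qquad\sqrt{xy}(1+\sqrt{xy}).
\]
The left side of (\ref{cross}) thus equals $K(x,y)$. Choosing $x,y$ to attain the maximum in (\ref{maxK}) completes the proof.
\end{proof}

\begin{remark}
In Step 4 we may multiply $\tilde v_j$ by any positive constant, enlarging $M$ if necessary. So the two ratios in (\ref{bound}) can be made equal to $\kappa^{1/2}$ and $\kappa^{-1/2}$. By Proposition \ref{force}, each of them is forced by adding one criterion.

Numerically, $\kappa(3)\approx1.038$ and $\kappa(9)\approx1.158$. Since $\ln K(x,y)\sim\frac14\ln x\ln y$ as $x,y\to1$, we have $\ln\kappa(\rho)\sim(\ln\rho)^2/32$ as $\rho\to1$. Putting $z=\zeta\rho^{1/6}$ in (\ref{kappa}) and maximizing $\zeta/(\zeta^3+1)$ gives $\kappa(\rho)\sim\frac49(\rho/4)^{1/3}$ as $\rho\to\infty$.
\end{remark}

The best and the worst criterion cannot be overtaken, since $\tilde w_w\leq\tilde w_i\leq\tilde w_b$. In general there is no other restriction on the ranking, even for narrow judgments with continuous membership functions.

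\begin{theorem}\label{all}
Let $D$ be diffuse, $n\geq4$ and $\rho>1$. There is a consistent FPCS with $n$ criteria, spread $\rho$ and continuous membership functions that has the following property. For every ranking of its middle criteria, with or without ties, one criterion can be added consistently so that all accurate weight sets give that ranking under $D$.
\end{theorem}
\begin{proof}
Number the middle criteria $1,\dots,k$, where $k=n-2$. Put $\delta=\frac14\ln\rho$ and $s(\alpha)=\delta(1-\alpha)$, and choose distinct $\beta_1,\dots,\beta_k\in(-\delta,\delta)$. Let $\tilde w_i=(\xi_i;s)$, where $\xi_i$ is affine with slope $\beta_i$ and its constant term is chosen so that $D(\tilde w_i)=1$. Let $\tilde w_b=(M;s)$ and $\tilde w_w=(-M;s)$ with $M$ large. These weights generate a FPCS of spread $e^{4\delta}=\rho$. The endpoints of its judgments are continuous and strictly monotone, so the membership functions are continuous.

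For $\zeta\in\mathbb R^k$, put $f_\zeta=\sum_j\zeta_je^{\xi_j}$ and $\lambda=1+f_\zeta$. If $\zeta$ is small, then $\lambda>0$ and $|(\ln\lambda)'|<\delta-\max_i|\beta_i|$ on $[0,1]$. By (\ref{nested}) and Theorem \ref{structure}, $\lambda\tilde W$ is then an accurate weight set. Moreover,
\[
D(\lambda\tilde w_i)=1+\sum_jH_{ij}\zeta_j,\qquad H_{ij}=L(e^{\xi_i+\xi_j-s},e^{\xi_i+\xi_j+s}).
\]
We claim that $H$ is positive definite. If $\zeta\neq0$, then $f_\zeta$ is a non-zero exponential sum and has finitely many zeros in $[0,1]$. Since $p$ is continuous and not constant, there is an interval $[\tau,\tau']$ without zeros such that $p(\tau')>p(\tau)$. On this interval $f_\zeta^2e^{-s}\geq\eta$ for some $\eta>0$. Hence
\[
\zeta^TH\zeta=L(f_\zeta^2e^{-s},f_\zeta^2e^{s})\geq\eta\,(p(\tau')-p(\tau))>0 .
\]
So the vectors $(D(\lambda\tilde w_i))_{i\leq k}$ fill a neighbourhood of $(1,\dots,1)$, and every ranking occurs in this neighbourhood. Now apply Proposition \ref{force} to the corresponding weight set $\lambda\tilde W$.
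\end{proof}

\subsection{Rank-preserving defuzzifications}
By Proposition \ref{force}, a method that returns accurate weights whenever they exist can avoid reversal only through its choice of defuzzification.

\begin{definition}
A defuzzification $D$ is \emph{rank-preserving} if no FPCS has accurate weight sets $\tilde W,\tilde W'$ such that $D(\tilde w_i)<D(\tilde w_j)$ and $D(\tilde w_i')>D(\tilde w_j')$ for some $i,j$.
\end{definition}

A \emph{mean} is a linear functional $\varphi$ on $\mathcal B$ with $\varphi(1)=1$ and $\varphi(\gamma)\geq0$ for $\gamma\geq0$. Integration against a probability measure on $(0,1]$ is an example.

\begin{theorem}\label{class}
A map $D:\mathcal F\to(0,\infty)$ is a rank-preserving defuzzification if and only if
\begin{equation}\label{form}
\ln D(\tilde A)=\varphi(\xi_A)+\Psi(s_A),
\end{equation}
where $\varphi$ is a mean and $\Psi:\mathcal S\to\mathbb R$ satisfies $\Psi(0)=0$ and $|\Psi(s)-\Psi(s')|\leq\varphi(|s-s'|)$ for all $s,s'\in\mathcal S$.
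\end{theorem}
\begin{proof}
Suppose that $D$ has this form. It is homogeneous and $D(1)=1$. If $\tilde A\leq\tilde B$, then $\xi_B-\xi_A\geq|s_B-s_A|$, which gives $D(\tilde A)\leq D(\tilde B)$. Since $D(e^\gamma\tilde A)=e^{\varphi(\gamma)}D(\tilde A)$, Theorem \ref{structure} excludes reversal for $n\geq3$. For $n=2$ it is excluded by $\tilde w_w\leq\tilde w_b$.

Conversely, let $D$ be a rank-preserving defuzzification. We first show that
\begin{equation}\label{same}
\frac{D(\lambda\tilde A)}{D(\tilde A)}=\frac{D(\lambda\tilde B)}{D(\tilde B)}\quad\text{whenever }\tilde A,\tilde B,\lambda\tilde A,\lambda\tilde B\in\mathcal F .
\end{equation}
If not, after exchanging $\tilde A$ and $\tilde B$ if necessary, there is $t$ with
\[
D(\tilde A)/D(\tilde B)<t<D(\lambda\tilde A)/D(\lambda\tilde B).
\]
For large $M$, the weight set $\tilde W=(M\tilde A,\tilde A,t\tilde B,\tilde A/M)$ generates a FPCS for which $\lambda\tilde W$ is also accurate. These two weight sets rank the middle criteria oppositely, a contradiction.

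Write $d=\ln D$. By (\ref{same}), the difference $d(\xi+\gamma;s)-d(\xi;s)$ depends only on $\gamma$, as long as both pairs are fuzzy numbers. Call it $\varphi(\gamma)$. It is defined for every $\gamma\in\mathcal B$, since we may take $\xi=0$ and $s=V_\gamma$.

For $s=V_\gamma+V_{\gamma'}$, the pairs $(0;s)$, $(\gamma;s)$ and $(\gamma+\gamma';s)$ are all fuzzy numbers. Hence $\varphi(\gamma+\gamma')=\varphi(\gamma)+\varphi(\gamma')$. Monotonicity of $D$ gives $\varphi(\gamma)\geq0$ for $\gamma\geq0$, and homogeneity gives $\varphi(t)=t$ for constants $t$. Thus $|\varphi(\gamma)|\leq\sup|\gamma|$. Being additive and continuous, $\varphi$ is linear, so it is a mean. With $\Psi(s)=d(0;s)$ we obtain (\ref{form}) and $\Psi(0)=0$.

If $s\leq s'$, then $(s;s)\leq(s';s')$ and $(-s';s')\leq(-s;s)$ as fuzzy numbers. Applying $d$ to both inequalities gives $|\Psi(s')-\Psi(s)|\leq\varphi(s'-s)$. For general $s,s'$, compare each with $s''=\max\{s,s'\}$ and use $(s''-s)+(s''-s')=|s-s'|$.
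\end{proof}

\begin{remark}
The proof of (\ref{same}) uses only homogeneity and the absence of reversal, so it also tests the centroid. Let $\lambda=2$ on $(0,\frac12]$ and $\lambda=1$ elsewhere. Then $\lambda$ doubles the centroid of $\langle\frac12,1,1\rangle_{1/2}$. For the number with cuts $[\frac12,2]$ up to level $\frac12$ and $[1,2]$ above it, $\lambda$ moves the centroid from $1.35$ to $2.25$. Hence the centroid also admits reversal.
\end{remark}

\begin{theorem}\label{single}
An additive defuzzification $D$ is rank-preserving if and only if
\[
D(\tilde A)=(1-\theta)A^l(\alpha^*)+\theta A^u(\alpha^*)
\]
for some $\theta\in[0,1]$, where $f(\alpha^*)$ denotes either the value of $f$ at a fixed $\alpha_0\in(0,1]$ or its right limit at a fixed $\alpha_0\in[0,1)$. Every other additive defuzzification admits reversals in systems of spread arbitrarily close to $1$.
\end{theorem}
\begin{proof}
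A map of this form satisfies $D(\lambda\tilde A)=\lambda(\alpha^*)D(\tilde A)$, so it is rank-preserving as in Theorem \ref{class}. Now let $D$ be any additive defuzzification.

\textbf{Case 1.} Suppose that $0<p(\tau)<1$ for some $\tau$. Use the construction in Step 4 of Theorem \ref{sharp} with this $\tau$ and any $x,y>1$. By (\ref{four}),
\[
D(\tilde w_i')D(\tilde w_j)-D(\tilde w_j')D(\tilde w_i)=(1-p)\,g\,(x-1)(y-1)>0 .
\]
Multiplying $\tilde v_j$ by a suitable constant and enlarging $M$ produces a reversal. The spread is $x^2y$, which can be arbitrarily close to $1$.

\textbf{Case 2.} Suppose that $p$ takes only the values $0$ and $1$. Put $\alpha_0=\inf\{\tau:p(\tau)=1\}$ and let $\eta>0$ be small. If $p(\alpha_0)=1$, then $\alpha_0>0$, and we take $J=(\alpha_0-\eta,\alpha_0]$ and $\alpha^*=\alpha_0$. Otherwise $\alpha_0<1$, and we take $J=(\alpha_0,\alpha_0+\eta]$ and let $\alpha^*$ denote the right limit. In both cases $L(1_J,1_J)=1$, so by positivity $L$ vanishes on pairs that are zero on $J$. With $\theta=L(0,1)$, it follows that
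\[
|L(f,g)-(1-\theta)f(\alpha^*)-\theta g(\alpha^*)|\leq\sup_J\max\{|f-f(\alpha^*)|,|g-g(\alpha^*)|\}
\]
for all $f,g\in\mathcal B$. The right side tends to $0$ with $\eta$, so $D$ has the stated form.
\end{proof}

\begin{remark}
Ranking without a numerical index does not help. Let $\succeq$ be a complete transitive relation on $\mathcal F$ that extends $\geq$, orders distinct crisp numbers strictly, and is invariant under positive scaling. Suppose that $\tilde A\succeq\tilde B$ implies $\tilde A+\tilde C\succeq\tilde B+\tilde C$, which is one of the axioms of Wang and Kerre \cite{wk}. Then $D(\tilde A)=\sup\{t>0:\tilde A\succeq t\}$ is a defuzzification, and $D(\tilde A)>D(\tilde B)$ implies $\tilde A\succ\tilde B$. It is additive, because $\tilde A\succeq t$ and $\tilde B\succeq t'$ imply $\tilde A+\tilde B\succeq t+t'$, and likewise for $\preceq$. If $\succeq$ admits no strict reversal, then $D$ is rank-preserving. By Theorem \ref{single}, one cut then decides the ranking, and the other cuts can only break ties.
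\end{remark}

\subsection{Independent weighting rules}
One could also abandon accurate weights and pass from judgments to crisp weights in some other way. We now cover such methods.

\begin{definition}
A \emph{weighting rule} assigns a positive vector $(x_1,\dots,x_n)$ to every consistent FPCS. For $n=2$, we assume that $x_b/x_w=f(\tilde a_{bw})$ depends only on the judgment and that $f(t)=t$ for crisp $t$. The rule is \emph{monotone} if $f$ is non-decreasing with respect to $\leq$. It is \emph{independent} if, whenever a weight set and one of its subfamilies each generate a FPCS, the two assigned vectors are proportional on the common criteria.
\end{definition}

Independence concerns a decision maker who reports exact quotients of fixed fuzzy weights. It requires that further criteria, which may include a new best or worst one, do not alter the old ratios. For a mean $\varphi$, define the geometric mean
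\[
G_\varphi(\tilde A)=\exp\varphi\big(\ln\sqrt{A^lA^u}\big).
\]

\begin{theorem}\label{rules}
A weighting rule is monotone and independent if and only if there is a mean $\varphi$ such that $x_i/x_j=G_\varphi(\tilde a_{ij})$ for every judgment $\tilde a_{ij}$ of every consistent FPCS. In this case the crisp judgments $G_\varphi(\tilde a_{ij})$ are consistent, and the rule returns their crisp BWM weights up to scale.
\end{theorem}
\begin{proof}
By (\ref{logs}), $G_\varphi(\tilde A/\tilde B)=G_\varphi(\tilde A)/G_\varphi(\tilde B)$. So for any accurate $\tilde W$, the stated equations hold exactly when $x$ is proportional to $(G_\varphi(\tilde w_i))_i$. This proves sufficiency and the last assertion.

Now take a monotone independent rule, and let $\tilde W$ generate a FPCS. Add a crisp weight $t\leq w_w^l(0)$ as the new worst criterion. In the enlarged family, each pair $(\tilde w_i,t)$ generates a FPCS with two criteria. By independence, the vector assigned to the original FPCS satisfies
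\begin{equation}\label{anchor}
x_i/x_j=f(\tilde w_i/t)\big/f(\tilde w_j/t).
\end{equation}
For $\tilde W=(\tilde A,r)$ with crisp $t\leq r\leq A^l(0)$, this says that $rf(\tilde A/r)=tf(\tilde A/t)$. Hence $D(\tilde A)=tf(\tilde A/t)$ does not depend on the choice of $t\leq A^l(0)$. It follows that $D$ is homogeneous. It is monotone and $D(1)=1$ by the assumptions on $f$.

By (\ref{anchor}), $x$ is proportional to $(D(\tilde w_i))_i$ for every accurate $\tilde W$. Since $x$ depends only on the FPCS, $D$ is rank-preserving and has the form (\ref{form}).

It remains to prove that $\Psi=0$. Let $s\in\mathcal S$ and $\tilde E=(0;s)$, so that $1/\tilde E=\tilde E$. For large $M$, both $(M\tilde E,1)$ and $(M,\tilde E)$ are accurate for the single judgment $M\tilde E$. Thus $MD(\tilde E)=M/D(\tilde E)$, and $\Psi(s)=\ln D(\tilde E)=0$. Hence $D=G_\varphi$.
\end{proof}

With the level weights of the GMIR, we obtain
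\begin{equation}\label{G}
G(\tilde A)=\exp\int_0^1\alpha\ln\big(A^l(\alpha)A^u(\alpha)\big)\,d\alpha .
\end{equation}
This index uses the cuts at all levels and gives an independent rule. As Theorem \ref{single} requires, it is not additive.

\begin{remark}
The triangular-weight models of \cite{rk,sk}, applied to judgments of arbitrary shape with at least three levels, are not independent. Take two criteria and a judgment $\tilde Q=(l,m,u)$ with $l<m<u$. The zero-error equations $w_b^l=Q^lw_w^u$ and $w_b^u=Q^uw_w^l$ have degree at most two in $\alpha$, so they hold identically, and their quadratic terms force $\tilde w_w$ to be crisp. Hence these models give $f(\tilde Q)=R(\tilde Q)$. Independence, applied to $(\tilde Q,1,1/\tilde Q')$, would give $f(\tilde Q\tilde Q')=f(\tilde Q)f(\tilde Q')$. But $(1,3,4)(2,3,5)=(1,3,5)(2,3,4)$ in exact arithmetic, while the products of the GMIR values are $17\cdot19/36$ and $18^2/36$.
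\end{remark}

\subsection{Triangular judgments}
The linguistic scale of \cite{rk} consists of the crisp numbers $1$ and $9$ and the triangular numbers $\tilde k=(k-1,k,k+1)$ for $k=2,\dots,8$. For triangular judgments, the ambiguity is confined to systems with two criteria, where it can be computed exactly.

\begin{proposition}\label{tri}
A consistent FPCS with $n\geq3$ and triangular judgments has only one accurate weight set up to scale.
\end{proposition}
\begin{proof}
Let $c_i$ be a middle criterion. As in \cite[Theorem 3]{rk}, equations (\ref{accurate}) give
\[
a_{bi}^l\,a_{iw}^l\,a_{bi}^u\,a_{iw}^u=a_{bw}^l\,a_{bw}^u\qquad\text{and}\qquad w_i^l/w_i^u=a_{bi}^l\,a_{iw}^l/a_{bw}^l .
\]
The first equation is an identity of polynomials in $\alpha$. A non-constant lower endpoint has a negative root, and a non-constant upper endpoint has a root greater than $1$. Comparing negative roots shows that $a_{bi}^la_{iw}^l/a_{bw}^l$ is constant. So in every accurate weight set, $\tilde w_i$ has constant radius and, by (\ref{nested}), constant centre. Hence $\gamma$ is constant in Theorem \ref{structure}.
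\end{proof}

\begin{proposition}\label{two}
Let $n=2$ and $\tilde a_{bw}=\tilde Q$, of any shape. The ratios $R(\tilde w_b)/R(\tilde w_w)$ of the accurate weight sets form the interval $[\,1/R(1/\tilde Q),\ R(\tilde Q)\,]$.
\end{proposition}
\begin{proof}
For $\tilde A\in\mathcal F$, put $\hat A(t)=A^l(1+t)$ for $-1<t\leq0$ and $\hat A(t)=A^u(1-t)$ for $0<t<1$. This function is non-decreasing. If $T$ has the symmetric density $1-|t|$, then $R(\tilde A)=E[\hat A(T)]=E[\hat A(-T)]$. Accuracy gives $\hat w_b(t)=\hat Q(t)\hat w_w(-t)$ for $t\neq0$. By Chebyshev's inequality for oppositely monotone functions,
\begin{align*}
R(\tilde w_b)&=E[\hat Q(T)\hat w_w(-T)]\leq R(\tilde Q)R(\tilde w_w),\\
R(\tilde w_w)&=E[\hat w_b(T)/\hat Q(T)]\leq R(\tilde w_b)R(1/\tilde Q).
\end{align*}
For $\theta\in[0,1]$, the weight set $(\tilde Q^\theta,1/\tilde Q^{1-\theta})$ is accurate, where powers are taken at both endpoints. Its ratio moves continuously from one end of the interval to the other.
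\end{proof}

\textbf{Example.} Let $\tilde a_{bw}=\tilde2$, and add a criterion $c_3$. If $\tilde a_{b3}=\tilde2$ and $\tilde a_{3w}=1$, then the accurate weights $(\tilde w_b,\tilde w_3,\tilde w_w)$ are the multiples of $(\tilde2,1,1)$, and $R(\tilde w_b)/R(\tilde w_w)=2$. If $\tilde a_{b3}=1$ and $\tilde a_{3w}=\tilde2$, they are the multiples of $(1,1,1/\tilde2)$, and the ratio is $1/\ln(27/16)\approx1.911$.

Consider two alternatives with equal scores on $c_3$. Let the first lead by $1$ on $c_b$ and the second lead by $1.95$ on $c_w$. The weighted sum selects the first alternative in one case and the second in the other. So on the scale of \cite{rk}, with consistent judgments, the decision can depend on a criterion that does not distinguish the alternatives.

\section{An application to supply chain risks}
The study of supply chain 4.0 in \cite{rk} contains four groups with two risks each. With $17$ or $129$ levels, the interval-weights reported for these groups are single points. Those values are computed with triangular weights. Proposition \ref{two} gives the interval-weights of the exact problem. Integration yields
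\[
R(\tilde k)=k,\qquad R(1/\tilde k)=h_k:=(k+1)\ln\frac{k+1}{k}+(k-1)\ln\frac{k-1}{k}.
\]
So the normalized weight of the leading risk ranges over $[1/(1+h_k),\,k/(k+1)]$. Table \ref{risks} lists these intervals and the weights given by (\ref{G}).

\begin{table}[ht]
\centering
\caption{Local weight of the leading risk\label{risks}}
\begin{tabular}{|c|c|c|c|c|}
\hline
Type of risk&$\tilde a_{bw}$&Reported in \cite{rk}&Exact interval-weight&Weight from $G$\\\hline
Supply, demand&$\tilde2$&$0.6667$&$[0.6565,0.6667]$&$0.6618$\\
Financial&$\tilde5$&$0.8333$&$[0.8324,0.8333]$&$0.8329$\\
Operational&$\tilde7$&$0.8750$&$[0.8746,0.8750]$&$0.8748$\\\hline
\end{tabular}
\end{table}

In each group, the reported value is the upper end of the exact interval. The collapse to a point is caused by the restriction to triangular weights, and using more levels does not recover the remaining accurate weights.

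\section{Conclusion and future plan}
We asked whether consistent judgments protect $\alpha$-FBWM from rank reversal. The main findings are the following.
\begin{enumerate}
\item They do not. Any accurate weight set can be forced by adding one criterion, and a single system can admit all rankings of its middle criteria.
\item For $n\geq4$, the largest change in a ratio is exactly $\kappa(\rho)$, for the GMIR and for every other diffuse additive defuzzification.
\item An additive defuzzification avoids reversal only by reading a single cut. A monotone rule keeps all ratios only by applying crisp BWM to geometric means of the judgments.
\end{enumerate}
The results have two limitations.
\begin{enumerate}
\item Under exact division, reversing the order of two criteria in a consistent FPCS needs non-triangular judgments, by Proposition \ref{tri}. For triangular judgments we have shown reversal of criteria in FBWM and reversal of alternatives in $\alpha$-FBWM.
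\item Apart from small perturbations, we have treated only consistent systems. For $n=3$, the bound (\ref{bound}) is not claimed to be sharp.
\end{enumerate}
A natural next step is a sharp bound for inconsistent systems in terms of both the spread and the optimal error.

\end{document}
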